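# Functional Scaling Laws in Kernel Regression: A Short Proof by Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Scaling Law (FSL) of Li, Chen, Huang, Wang and Wu determines, up to constants, the whole loss curve of a diffusion model of SGD in power-law kernel regression. We give a short proof for both top-$M$ and random features. It rests on two comparisons. The randomly projected covariance is comparable to the true one once $M^{-\beta}I$ is added to each, and a scalar inequality turns this into matching bounds on signal learning. A barrier argument then controls the feedback of the loss into the gradient noise. The only random-matrix input is the textbook bound on the singular values of a Gaussian matrix. The proof also repairs the original lower bound for random features. One further lemma gives the finite-width law for top-$M$ features at all times, task difficulties and noise levels.

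## 1 Introduction

Classical scaling laws predict the final loss of a model from its size and the amount of training data [2]. Li et al. [1] obtained a law for the entire trajectory in power-law kernel regression. For model size $M$, capacity exponent $\beta$, difficulty $s\le 1-1/\beta$, label noise $\sigma$ and schedule $\gamma$, their main theorem says that the expected excess risk at intrinsic time $t$ is comparable to

$$
\Phi(t):=M^{-s\beta}+e(t)+\int_0^t \mathcal K(t-z)\,[e(z)+\sigma^2]\,\gamma(z)\,dz, \tag{1}
$$

where $e(t)=(1+t)^{-s}$ and $\mathcal K(t)=(1+t)^{-(2-1/\beta)}$. Two difficulties account for most of their proof.

- **Random features.** The projection rotates the eigenvectors, so eigenvalue estimates alone do not say how fast a fixed target is learned.
- **Noise feedback.** The gradient noise depends on the current loss, so the loss is defined only implicitly, by a Volterra relation.

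### 1.1 Our Contribution

We settle each difficulty by a comparison. Table 1 lists the changes; the largest saving is for random features. The Itô calculation and the estimate of power sums are essentially those of [1], and we prove both again.

**Table 1: Ingredients of the two proofs of the main theorem.**

| Part | Proof in [1] | Proof here |
|---|---|---|
| Random spectrum | Two lemmas imported from [3] | An operator comparison, proved directly |
| Signal learning, upper bound | Matrix power series, Woodbury's identity, ratios of tail eigenvalues | Invert that comparison |
| Signal learning, lower bound | Trace inequalities and a further matrix lemma | A scalar inequality and rotation invariance |
| Noise feedback | Self-convolution of the kernel, iterated integrals | One barrier |
| Passing to $\mathcal K$ | Two kernel-gap lemmas | One tail integral |

The argument has three further consequences.

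- **A repaired lower bound.** The random-feature proof in [1] gives $H\theta^*\theta^{*\top}H$ the eigenvalues $\lambda_j^2|\theta_j^*|^2$, although this matrix has rank one. Our proof avoids that step and applies to each fixed target.
- **One finite-width law.** The three supplementary top-$M$ theorems of [1] follow from Theorem 2, which also closes the gap left there between upper and lower bounds for $t\gtrsim M^\beta$.
- **A corrected endpoint.** The supplementary random-feature theorem of [1] is stated for $s\le1$. We prove it for $s<1$ and show that it fails at $s=1$. The main theorem does not involve this endpoint.

### 1.2 Related Work

**Volterra descriptions of SGD.** The Volterra approach comes from work of Paquette and coauthors [4, 5]. Its higher-order terms are controlled through self-convolutions of the kernel in [1, 5], and Zhu et al. [6] use the Volterra approach for data of varying quality. Wang et al. [7] rederive a special case of the FSL, with Gaussian features, $\sigma\gtrsim1$ and no projection. Our barrier is the standard supersolution method. A close discrete precedent is the risk recursion of Varre, Pillaud-Vivien and Flammarion [8].

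**Random features.** Lin et al. [3] proved the eigenvalue estimate that we recover in Step 1. Their matching bias bounds average over a prior on the target. Finer asymptotics are obtained by resolvent analysis in [5, 9]. Regularized operator comparisons are a familiar tool [10, 11], also used recently for scaling laws [12], and deriving one block by block follows Cohen, Nelson and Woodruff [11]. We use such a comparison to bound the gradient-flow loss of a fixed target from both sides.

**Tauberian and heavy-tail arguments.** Comparing a transform at $t$ and $Lt$, as we do in Step 2, is a classical device for dominated variation [13]. Wang, Liu and Chen [14] give Tauberian criteria for SGD in a joint limit of width and time. The use of log-convexity in Appendix A.4 is in the spirit of Pitman's criterion for subexponential tails [15].

### 1.3 Notation

Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $s,\beta$ and the constants in Assumptions 1–3. They never depend on $t,M,N,\sigma$ or $\gamma$. For positive operators, $X\asymp Y$ means $cY\preceq X\preceq CY$. We write $[n]=\{1,\dots,n\}$, $\|u\|_H^2=u^\top Hu$, and $*$ for convolution on $[0,\infty)$. We also set

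$$
p=2-1/\beta\in(1,2),\qquad \mu=M^{-\beta},\qquad \delta=M^{-s\beta},\qquad g=\delta+e .
$$

## 2 The Power-Law Kernel Model

A sample consists of a feature vector $\phi\in\mathbb R^N$, with $N\le\infty$, and a label $y=\langle\phi,\theta^*\rangle+\epsilon$. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\phi$. We choose coordinates in which $H=\mathbb E[\phi\phi^\top]=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\cdots$.

**Assumption 1 (Hypercontractivity).** There are $\rho_\pm>0$ such that, for all $u,w$ of finite $H$-norm,

$$
\rho_-\|u\|_H^2\|w\|_H^2\le\operatorname{Var}\big(\langle u,\phi\rangle\langle w,\phi\rangle\big)\le\rho_+\|u\|_H^2\|w\|_H^2 .
$$

**Assumption 2 (Capacity and difficulty).** For some $\beta>1$ and $s>0$, we have $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\asymp j^{-1-s\beta}$.

The model predicts $\langle v,W\phi\rangle$ with $v\in\mathbb R^M$. There are two choices of $W\in\mathbb R^{M\times N}$.

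- **Top-$M$ features:** $W$ keeps the first $M$ coordinates.
- **Random-$M$ features:** $W$ has independent $\mathcal N(0,1/M)$ entries.

**Remark (Two misprints in [1]).** Assumption 1 is the rank-one case of the fourth-moment condition used in the proofs of [1]. The printed statement of that condition has $\operatorname{tr}(HA)A$ where the proofs have $\operatorname{tr}(HA)H$. Also, the printed definition of random features omits the factor $1/M$. That normalization is the one in the lemmas imported from [3], and the estimate $\hat\lambda_j\asymp\lambda_j$ stated in [1] requires it.

Put

$$
P=WH^{1/2},\qquad A=P^\top P,\qquad \hat H=PP^\top,\qquad b=H^{1/2}\theta^* .
$$

The excess risk is $\mathcal E(v)=\mathcal R(v)-\sigma^2/2=\frac12\|P^\top v-b\|^2$. When $N=\infty$, the vector $b$ lies in $\ell^2$ and $P$ is almost surely bounded, because $\operatorname{tr}H<\infty$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be the eigenvalues of $\hat H$. They are also the $M$ largest eigenvalues of $A$.

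## 3 SGD in Intrinsic Time

Intrinsic time is the sum of the learning rates used so far. On this clock, [1] models one-pass SGD by

$$
d\nu_t=-\nabla\mathcal E(\nu_t)\,dt+\sqrt{\gamma(t)\Sigma(\nu_t)}\,dB_t,\qquad \nu_0=0. \tag{2}
$$

Here $\gamma\ge0$ is the ratio of learning rate to batch size. The matrix $\Sigma(v)$ is the covariance of the one-sample gradient $W\phi\,(\langle v,W\phi\rangle-y)$. As in [1], the theorems concern (2), and expectations are conditional on $W$.

**Assumption 3 (Width and schedule).** The width $M$ is sufficiently large, and $N\ge(1+\kappa)M$ for a constant $\kappa>0$. The schedule is measurable, and $\bar\gamma:=\sup_t\gamma(t)\le\gamma_0$ for a sufficiently small constant $\gamma_0\le1$.

## 4 The Functional Scaling Laws

Assumptions 1–3 hold from now on. We state the results first and prove them in Section 4.3. The supporting lemmas are proved in Appendix A.

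### 4.1 The Main Theorem

> **Theorem 1 (FSL, hard regime).** Let $0<s\le1-1/\beta$ and $\sigma\ge0$. With top-$M$ features,
> $$
> \frac{\Phi(t)}{1+\bar\gamma\sigma^2}\ \lesssim\ \mathbb E[\mathcal R(\nu_t)]-\frac{\sigma^2}{2}\ \lesssim\ \Phi(t)\qquad\text{for all }t\ge0 .
> $$
> With random-$M$ features, the same holds on an event of probability at least $1-\exp(-cM)$. The event does not depend on $t$, $\sigma$ or $\gamma$.

For each $\sigma$ this is the equivalence asserted in [1], with the dependence of the constant on $\sigma$ made explicit. That dependence is also present in [1], where $\sigma^2M^{1-\beta}$ is absorbed into $M^{-s\beta}$. The remark below shows that some such dependence is necessary.

### 4.2 General Results: Finite Width

Define the finite-width functions

$$
e_W(t)=\sum_{j\le M}\hat\lambda_j|\theta_j^*|^2\exp(-2\hat\lambda_jt),\qquad
\mathcal K_W(t)=\sum_{j\le M}\hat\lambda_j^2\exp(-2\hat\lambda_jt),
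$$

and the order-preserving linear operator

$$
\mathcal Th(t)=\int_0^t\mathcal K_W(t-z)\,h(z)\,\gamma(z)\,dz .
$$

In [1] the two functions are called $e_M,\mathcal K_M$ for top features and $\hat e_M,\hat{\mathcal K}_M$ for random features.

> **Theorem 2 (FSL, finite width).** Take top-$M$ features with any $s>0$, or random-$M$ features with $0<s<1$. For all $t\ge0$ and $\sigma\ge0$,
> $$
> \mathbb E[\mathcal E(\nu_t)]\ \asymp\ \delta+e_W(t)+\mathcal T(e_W+\sigma^2)(t)\ \lesssim\ \Phi(t). \tag{3}
> $$
> For $t\le M^\beta$, all three quantities are comparable. In the random case, these statements hold with probability at least $1-\exp(-cM)$.

The constants in (3) are uniform in $\sigma$. Theorem 2 therefore contains the general-noise, constant-noise and zero-noise theorems of [1], and their random-feature versions for $s<1$.

**Proposition 3 (The endpoint).** With random-$M$ features and $s=1$, we have $\min_v\mathcal E(v)\gtrsim M^{-\beta}\log M$ with probability at least $1-\exp(-cM)$.

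For $s=1$ and $\sigma=0$, the middle expression in (3) tends to $M^{-\beta}$ as $t\to\infty$. So the random-feature law cannot hold at $s=1$ with constants independent of $M$.

**Remark (Dependence on $\sigma$ in Theorem 1).** Fix $M$, take $\gamma=\gamma_0\mathbf 1_{[0,1]}$, and let $\sigma=t\to\infty$. Then $\Phi(t)\ge\gamma_0t^2\mathcal K(t)\to\infty$. The excess risk stays bounded by (3), because $\mathcal K_W$ decays exponentially.

### 4.3 Proof Steps and Main Ideas

We use three lemmas, proved in Appendices A.1–A.3. Write

$$
f(t)=2\,\mathbb E[\mathcal E(\nu_t)],\qquad F(t)=\langle b,\exp(-2tA)b\rangle .
$$

**Lemma 4 (Volterra relation).** The function $f$ is locally bounded, $F\ge2\min\mathcal E$, and

$$
f\asymp F+\mathcal T(f+\sigma^2). \tag{4}
$$

**Lemma 5 (Power sums).** Let $a>0$ and $1\le n\le\infty$. Suppose $x_j\asymp j^{-\beta}$ and $w_j\asymp j^{-1-a\beta}$ for $j\le n$. Let $\psi(x)=\exp(-2x)$; if $a<1$, also allow $\psi(x)=1/(1+x)$. Then $\sum_{j\le n}w_j\psi(tx_j)\lesssim(1+t)^{-a}$ for all $t\ge0$. The two sides are comparable for $t\le n^\beta$.

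**Lemma 6 (Random features).** With probability at least $1-\exp(-cM)$,

$$
\text{(i) } A+\mu I\asymp H+\mu I,\qquad
\text{(ii) } \hat\lambda_M\gtrsim\mu,\qquad
\text{(iii) } \min\mathcal E\gtrsim\mu\sum_{j\le M}|\theta_j^*|^2\gtrsim\delta .
$$

Proposition 3 is part (iii) with $|\theta_j^*|^2\asymp1/j$. For random features we now fix a matrix $W$ satisfying (i)–(iii). The rest of the argument is deterministic.

**Step 1: The spectrum.** For random features, (i) and the min–max principle give $\hat\lambda_j+\mu\asymp\lambda_j+\mu$ for $j\le M$. By (ii) and $\lambda_j\gtrsim\mu$, we can drop $\mu$ from both sides. Thus $\hat\lambda_j\asymp j^{-\beta}$, which is immediate for top features. Lemma 5 with $a=p$ and $a=s$ gives

$$
\mathcal K_W\lesssim\mathcal K,\quad e_W\lesssim e\quad\text{on }[0,\infty),\qquad
\mathcal K_W\asymp\mathcal K,\quad e_W\asymp e\quad\text{on }[0,M^\beta]. \tag{5}
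$$

Since $e\le\delta$ beyond $M^\beta$, we also have $\delta+e_W\asymp g$ everywhere.

**Step 2: Signal learning.** We show that

$$
F\asymp g. \tag{6}
$$

For top features, $F=e_W+\sum_{M<j\le N}b_j^2\asymp e_W+\delta$, since $N\ge(1+\kappa)M$. This proves (6) for every $s>0$.

Now take random features and $s<1$. The exponential does not respect the operator order, but inversion reverses it. We therefore work with

$$
Q(t)=\langle b,(I+tA)^{-1}b\rangle .
$$

Note that $F\le Q$, because $\exp(-2x)\le1/(1+x)$.

For $t\le M^\beta$ we have $t\mu\le1$, so (i) gives

$$
I+tA\ \asymp\ I+t(A+\mu I)\ \asymp\ I+t(H+\mu I)\ \asymp\ I+tH .
$$

Inverting and applying Lemma 5, we get $Q(t)\asymp\sum_j b_j^2/(1+t\lambda_j)\asymp e(t)\asymp g(t)$. For $t\ge M^\beta$, part (iii) gives $\delta\lesssim F(t)\le Q(t)\le Q(M^\beta)\lesssim\delta$. Hence

$$
c\,g(t)\le Q(t)\le C\,g(t)\qquad\text{for all }t\ge0,
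$$

and in particular $F\lesssim g$.

For the lower bound, let $L\ge1$ and $x\ge0$. Since $1-\exp(-2x)\le\min\{2x,1\}\le3x/(1+x)$,

$$
\frac1{1+Lx}\ \le\ \exp(-2x)+\frac{1-\exp(-2x)}{1+Lx}\ \le\ \exp(-2x)+\frac3L\cdot\frac1{1+x}.
$$

Apply this inequality to the spectrum of $tA$. Using $g(Lt)\ge L^{-s}g(t)$, we obtain

$$
F(t)\ \ge\ Q(Lt)-\frac3LQ(t)\ \ge\ \Big(\frac c{L^s}-\frac{3C}L\Big)g(t).
$$

Because $s<1$, the bracket is positive for a large constant $L$. This proves (6).

**Step 3: Noise feedback.**

**Lemma 7 (Barrier).** Let $h\ge0$ be locally bounded and let $G\ge\delta$. If $h\lesssim G+\mathcal Th$ and $\mathcal TG\lesssim\bar\gamma G$, then $h\lesssim G$, provided $\gamma_0$ is small in terms of the implied constants.

*Proof.* Fix $\tau$ and put $\omega=\sup_{[0,\tau]}h/G<\infty$. On $[0,\tau]$ we have $\mathcal Th\le\omega\mathcal TG$. Hence $\omega\le C(1+\bar\gamma\omega)$, with $C$ independent of $\tau$. If $\gamma_0\le1/(2C)$, then $\omega\le2C$. ∎

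Assume $s\le p$. This covers Theorem 1 and all random-feature cases of Theorem 2. We take $G=g+\sigma^2$ as the barrier.

For $z\in[0,t]$, let $x\le y$ be the numbers $z$ and $t-z$ in increasing order. The ratio $\mathcal K/e$ is nonincreasing and $y\ge t/2$, so

$$
\mathcal K(t-z)e(z)\le\mathcal K(x)e(y)\le2^s\,\mathcal K(x)\,e(t).
$$

Since $\mathcal K$ is integrable, (5) gives $\mathcal Te\lesssim\bar\gamma e$ and $\mathcal T1\lesssim\bar\gamma$. Thus $\mathcal TG\lesssim\bar\gamma G$.

By (4) and (6), the function $h=f+\sigma^2$ satisfies $h\asymp G+\mathcal Th$. So $h\gtrsim G$, and Lemma 7 gives $h\lesssim G$. Substituting $h\asymp G$ into (4), and using $\mathcal T\delta\lesssim\delta$, we find

$$
f\ \asymp\ g+\mathcal T(g+\sigma^2)\ \asymp\ \delta+e+\mathcal T(e+\sigma^2). \tag{7}
$$

**Step 4: Proof of Theorem 1.** The upper bound $f\lesssim\Phi$ follows from (5) and (7). For the lower bound, (5) gives $\mathcal K\lesssim\mathcal K_W+\mathcal K\mathbf 1_{(M^\beta,\infty)}$. The second term has integral $\lesssim M^{1-\beta}$, and $M^{1-\beta}\le\delta$ because $s\le1-1/\beta$. As $e\le1$,

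$$
\Phi\ \lesssim\ \delta+e+\mathcal T(e+\sigma^2)+\bar\gamma(1+\sigma^2)\delta\ \lesssim\ (1+\bar\gamma\sigma^2)f. \qquad∎
$$

**Proof of Theorem 2.** Relation (7) holds for $s\le p$ by Step 3. For top features with $s>p$, it is proved in Appendix A.4. Since $g\asymp\delta+e_W$ and $\mathcal T\delta\lesssim\delta$, we may replace $e$ by $e_W$ in (7). Both comparisons with $\Phi$ then follow from (5). ∎

## 5 Concluding Remarks

The proof uses the random projection only through the three properties in Lemma 6. Any other projection with those properties obeys the same laws for $s<1$. For Gaussian projections, the restriction $s<1$ in Step 2 cannot be relaxed to $s\le1$, by Proposition 3. We have not treated the modified law for random features with $s\ge1$, or the error made in replacing discrete SGD by (2).

## Appendix A: Proofs for Section 4

### A.1 The Volterra Relation (Lemma 4)

Fix $v,x\in\mathbb R^M$, and put $u=W^\top v-\theta^*$ and $w=W^\top x$. The label noise is centered and independent of $\phi$, so Assumption 1 gives

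$$
x^\top\Sigma(v)x=\operatorname{Var}\big(\langle u,\phi\rangle\langle w,\phi\rangle\big)+\sigma^2\|w\|_H^2\ \asymp\ (2\mathcal E(v)+\sigma^2)\,x^\top\hat Hx. \tag{8}
$$

In particular, the coefficients of (2) grow at most linearly. Stopping and Gronwall's inequality show that $\mathbb E\|\nu_t\|^2$, and hence $f$, is locally bounded.

Let $\bar\nu_t$ solve (2) with $\gamma=0$. Its residual is $P^\top\bar\nu_t-b=-\exp(-tA)b$. Thus $F(t)=2\mathcal E(\bar\nu_t)\ge2\min\mathcal E$. Variation of constants gives

$$
\nu_t-\bar\nu_t=\int_0^t\exp(-(t-z)\hat H)\sqrt{\gamma(z)\Sigma(\nu_z)}\,dB_z .
$$

This integral is centered, so Itô's isometry yields

$$
f(t)=F(t)+\int_0^t\mathbb E\operatorname{tr}\big[\hat H\exp(-2(t-z)\hat H)\,\Sigma(\nu_z)\big]\gamma(z)\,dz .
$$

By (8), the expected trace is comparable to $\mathcal K_W(t-z)(f(z)+\sigma^2)$. ∎

### A.2 Power Sums (Lemma 5)

For $t\le1$, both sides are of constant order. For $t\ge1$, put $k=\lceil t^{1/\beta}\rceil$ and choose $q>a$ with $\psi(x)\lesssim x^{-q}$. Since also $\psi\le1$,

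$$
\sum_{j\le n}w_j\psi(tx_j)\ \lesssim\ t^{-q}\sum_{j\le k}j^{(q-a)\beta-1}+\sum_{j>k}j^{-1-a\beta}\ \lesssim\ t^{-a}.
$$

If $t\le n^\beta$, then $k\le n$. At least $k/2$ indices lie in $(k/2,k]$. Each has $tx_j\lesssim1$ and so contributes $\gtrsim k^{-1-a\beta}$. Their total is $\gtrsim t^{-a}$. ∎

### A.3 Random-$M$ Features (Lemma 6)

We use the following standard bound [16, Theorem II.13].

> Let $n_1\ge n_2$ and $r\ge0$. With probability at least $1-2\exp(-r^2/2)$, all $n_2$ singular values of an $n_1\times n_2$ matrix with independent $\mathcal N(0,1)$ entries lie within $\sqrt{n_2}+r$ of $\sqrt{n_1}$.

A subscript $J$ selects the columns of a matrix, or the coordinates of a vector, indexed by $J$.

**Part (i).** Let $m=\lfloor M/16\rfloor$. Taking $r=\sqrt M/4$ shows that the singular values of $W_{[m]}$ lie in $[1/2,3/2]$, except with probability $2\exp(-M/32)$.

Divide the remaining indices into blocks $J_\ell=\{j\le N:2^{\ell-1}m<j\le2^\ell m\}$ for $\ell\ge1$. Taking $r=\sqrt{2^\ell M}$ gives $\|W_{J_\ell}\|^2\le9\cdot2^\ell$ for all $\ell$, except with probability $\sum_\ell2\exp(-2^{\ell-1}M)\le4\exp(-M)$. Since $\beta>1$,

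$$
\|P_{\{j>m\}}\|^2\le\sum_{\ell\ge1}\|P_{J_\ell}\|^2\lesssim\sum_{\ell\ge1}2^\ell(2^\ell M)^{-\beta}\lesssim\mu .
$$

Given $x$, let $x'$ agree with $x$ on $[m]$ and vanish elsewhere. We have

$$
\|Px'\|\asymp\|H^{1/2}x'\|,\qquad \|P(x-x')\|+\|H^{1/2}(x-x')\|\lesssim\sqrt\mu\,\|x\| .
$$

The triangle inequality gives $\|Px\|+\sqrt\mu\|x\|\asymp\|H^{1/2}x\|+\sqrt\mu\|x\|$. Squaring proves (i).

**Part (ii).** Let $n=\lceil(1+\kappa)M\rceil\le N$ and take $r=(\sqrt n-\sqrt M)/2$. Except with probability $2\exp(-cM)$, all $M$ singular values of $W_{[n]}$ are at least $(\sqrt{1+\kappa}-1)/2$. Hence

$$
\hat H\succeq\lambda_nW_{[n]}W_{[n]}^\top\succeq c\mu I .
$$

**Part (iii).** Let $V\subset\mathbb R^n$ be the row space of $W_{[n]}$. Keeping only the first $n$ coordinates of the risk gives

$$
2\mathcal E(v)\ge\lambda_n\operatorname{dist}(\theta^*_{[n]},V)^2\qquad\text{for every }v .
$$

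The space $V$ is a uniformly random $M$-dimensional subspace. By rotation invariance, $\operatorname{dist}(\theta^*_{[n]},V)/\|\theta^*_{[n]}\|$ has the law of $\|\xi_{[n-M]}\|/\|\xi\|$, where $\xi\sim\mathcal N(0,I_n)$.

Apply the Gaussian bound with $n_2=1$ and $r=\sqrt{n-M}/4$. For large $M$, except with probability $4\exp(-cM)$, the numerator is at least $\sqrt{n-M}/2$ and the denominator is at most $2\sqrt n$. The ratio is then $\gtrsim1$, which proves the first inequality in (iii). The second follows by summing $|\theta_j^*|^2\asymp j^{-1+(1-s)\beta}$ over $M/2<j\le M$.

A union bound over the three parts finishes the proof. ∎

### A.4 Top-$M$ Features with $s>2-1/\beta$

This section proves (7) in the remaining case of Theorem 2. Theorem 1 does not use it.

**Lemma 8.** On $[0,\infty)$, we have $\mathcal K_W*\mathcal K_W\lesssim\mathcal K_W+\delta$.

*Proof.* A positive sum of exponentials is log-convex. Hence

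$$
R(x,y)=\frac{\mathcal K_W(x)\mathcal K_W(y)}{\mathcal K_W(x+y)}
$$

is nonincreasing in each variable. With $w=\min\{x,y,M^\beta/2\}$, relation (5) gives

$$
R(x,y)\le R(w,w)\asymp\mathcal K(w)\lesssim\mathcal K(x)+\mathcal K(y)+M^{1-2\beta}.
$$

Integrating along $x+y=t$ yields $(\mathcal K_W*\mathcal K_W)(t)\lesssim(1+tM^{1-2\beta})\mathcal K_W(t)$. This settles $t\le M^{2\beta-1}$. For larger $t$,

$$
(\mathcal K_W*\mathcal K_W)(t)\le2\mathcal K_W(t/2)\int_0^\infty\mathcal K_W\ \lesssim\ \exp(-\hat\lambda_Mt)\le\exp(-cM^{\beta-1})\lesssim\delta. \qquad∎
$$

Since $s>p>1$, the function $e$ is integrable. Lemma 8 therefore gives

$$
\mathcal T^2e\le\bar\gamma\,(\mathcal K_W*\mathcal K_W)*(\gamma e)\lesssim\bar\gamma(\mathcal Te+\delta).
$$

As in Step 3, $\mathcal T1\lesssim\bar\gamma$, and hence $\mathcal T^21\lesssim\bar\gamma\,\mathcal T1$. Thus $G=\delta+\mathcal T(e+\sigma^2)$ satisfies $\mathcal TG\lesssim\bar\gamma G$.

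Put $h=\mathcal T(f+\sigma^2)$. By (4) and (6), $f\asymp g+h$. It follows that

$$
h\lesssim\mathcal T(g+\sigma^2)+\mathcal Th\lesssim G+\mathcal Th .
$$

Lemma 7 gives $h\lesssim G$, which is the upper bound in (7). Finally, $f\gtrsim g$ gives $h\gtrsim\mathcal T(g+\sigma^2)$, which is the lower bound. ∎
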